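# FROM THE SCORE TO OPTIMAL TRANSPORT THROUGH THE HURST INDEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Langevin dynamics driven by Brownian motion samples a target through its score. With fractional Brownian motion (fBM) as the driver there is no Gibbs formula, and it is unclear which potential belongs to a given target. We show that there is a canonical one. For every Hurst index $H\in(0,1)$, the map from convex potentials to equilibrium laws is strictly monotone. Every target that has a second moment and charges all half-spaces then determines exactly one convex potential $V_H$. At $H=1/2$ this is the log-concave maximum likelihood fit, and the drift is half the score when the target is log-concave. As $H\to1$, the map from noise to sample converges to the Brenier optimal transport map. For Lipschitz Brenier maps the mean squared error is of order $1-H$, up to a logarithm. Uniformly smooth potentials are forced to the same limit even if convexity is not imposed. We obtain an fBM-driven interpolant whose trajectories become both straight and non-crossing. Finally, we extend the moment measure theorem to fBM: every centered, nondegenerate, compactly supported distribution is exactly the law of the force of an essentially unique convex potential.

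## 1 INTRODUCTION

Diffusion models (Song et al., 2021) are built from the score of a distribution. Optimal transport (OT) is built from the Brenier map (Brenier, 1991), which joins noise to data along straight lines that do not cross. Generative Fractional Interpolants (GFI; Anonymous, 2027) approach straightness through memory, using that Type I fBM $B^H$ collapses to a random line as $H\to1$. Their trajectories cross, and the authors leave open how OT could enter such a model. Memory has since been shown to act on linear noising processes only through the noise schedule (Knochenhauer, 2026; Zhao et al., 2026).

We show that memory produces OT once it acts through a nonlinear drift. Consider

$$dX_t=-\nabla V(X_t)\,dt+dB^H_t \tag{1}$$

and ask for a potential whose equilibrium is a target $\mu$. At $H=1/2$ the answer is $\nabla V=-\frac12\nabla\log\mu$. At $H=1$ the noise is $tZ$ with $Z$ standard Gaussian, and the particle rests where $\nabla V(X)=Z$. If $V$ is convex, then $\nabla V$ is the optimal map from $\mu$ to the Gaussian. For $\mu=\mathcal N(0,\Sigma)$ the whole family is explicit:

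$$\nabla V_H(x)=\big(H\Gamma(2H)\big)^{1/(2H)}\,\Sigma^{-1/(2H)}x .$$

For general targets, no formula or variational principle is available between the two ends. We replace both by a monotonicity identity. Our contributions are:

- We prove that the equilibrium law identifies a convex potential, and we construct the unique convex potential calibrated to a target, for all $H\in(0,1)$.
- We prove convergence to OT as $H\to1$, with a nearly sharp rate, and we show that convexity of the limit is forced.
- We derive straight non-crossing interpolants, an exact representation of bounded data, and a convergent training rule that needs no likelihood.

## 2 RELATED WORK

**Fractional generative models.** Nobis et al. (2024), Han (2026) and GFI use linear noising processes and Markovian approximations of the driver. Knochenhauer (2026) and Zhao et al. (2026) give exact time reversals in the linear case. We use the true fBM and a nonlinear drift that depends only on the current state.

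**Equilibria under colored noise.** Stationary solutions of (1) were studied by Hairer (2005). Panloup et al. (2020) estimate the drift from the equilibrium law under an identifiability hypothesis. Prop. 1 proves this property for all convex potentials. The force balance $\nabla V(X)=Z$ for a fixed potential under very persistent noise is familiar in physics (Jung & Hänggi, 1987). Our subject is the inverse problem, in which the target is fixed.

**Convex potentials attached to a measure.** The closest results are Brenier's theorem, the log-concave projection of Dümbgen et al. (2011), and the moment measure theorem of Cordero-Erausquin & Klartag (2015). Each comes from an optimization problem. We extend the last two from Brownian motion to fBM, under support conditions, and obtain the first as a limit. Our construction combines projection in the convex order (Gozlan & Juillet, 2020; Alfonsi et al., 2020) with Yosida regularization (Brézis, 1973). Other dynamics aimed at OT or entropic OT appear in Angenent et al. (2003) and Conforti et al. (2023).

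## 3 PRELIMINARIES

We write $\|\cdot\|$ for the $L^2$ norm of a random vector and $\gamma=\mathcal N(0,I_d)$. The convex order $\nu\preceq\mu$ means that $\int f\,d\nu\le\int f\,d\mu$ for all convex $f$.

**Driving noise.** Let $(N_t)_{t\in\mathbb R}$ be a continuous centered Gaussian process in $\mathbb R^d$ with $N_0=0$, stationary increments and i.i.d. coordinates. Let $\mathcal F_t$ be generated by its increments up to time $t$, and let $\theta_tN=N_{t+\cdot}-N_t$.

**Definition 1 (Admissible noise)** *The noise is admissible if:*

*(A1) $\|N_t\|\le C_0|t|^a$ for $|t|\le1$ and some $a\in(0,1)$, and $\sup_t\|N_t\|=\infty$;*

*(A2) given $\mathcal F_0$, the law of $N|_{[0,1]}$ has full support among continuous paths starting at $0$.*

Type I fBM is admissible. In the representation of Mandelbrot & Van Ness (1968), its future is a function of the past plus an independent Riemann–Liouville process. That process has full support and has variance $c_Ht^{2H}$ at time $t$.

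**Definition 2 (Equilibrium)** *An equilibrium of a convex $V:\mathbb R^d\to\mathbb R$ is a continuous process $X$, possibly on an extended probability space, with $X_0\in L^2$ and the following properties.*

1. *$X_t=X_0+N_t-\int_0^t\xi_s\,ds$, where the force satisfies $\xi_s\in\partial V(X_s)$ for a.e. $s$.*
2. *The law of $(X_{t+\cdot},\theta_tN)$ does not depend on $t\ge0$.*
3. *$X_0$ is conditionally independent of $N$ given $\mathcal F_0$.*

*We denote the law of $X_0$ by $\mu_V$. For smooth nonconvex $V$ we use the same definition with $\xi=\nabla V(X)$.*

Two equilibria are always coupled to be conditionally independent given $N$. Since $\theta_t$ is invertible, the pair again has properties 2 and 3.

**Optimal transport.** We use the following facts (Villani, 2003, Ch. 2). For $\mu,\nu$ with second moments, there is a lower semicontinuous convex $\psi$ such that $\int\psi\,d\mu+\int\psi^*d\nu$ equals the maximum of $\mathbb E[M\cdot\xi]$ over couplings $M\sim\mu$, $\xi\sim\nu$. For $\nu=\gamma$ the optimal coupling is unique and is given by the Brenier map $T=\nabla\psi^*$.

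## 4 FROM THE SCORE TO THE BRENIER MAP VIA MEMORY

All proofs for this section are in the appendix. The starting point is that two equilibria driven by the same noise cannot approach each other on average.

**Proposition 1 (Monotonicity and identifiability)** *Let $N$ be admissible and let the convex potentials $V,W$ have equilibria $X,Y$. Then $V\in L^1(\mu_V)$ and $W\in L^1(\mu_W)$. If also $V\in L^1(\mu_W)$ and $W\in L^1(\mu_V)$, then*

$$\int(W-V)\,d(\mu_V-\mu_W)\ge0, \tag{2}$$

*with equality only if $X=Y$ and $V-W$ is constant. If both potentials are $\alpha$-strongly convex, the left side is at least $\alpha\|X_0-Y_0\|^2$.*

Thus $\mu_V$ determines $V$ up to a constant. Taking $V=W$ shows that the equilibrium is unique and is a function of the past noise.

For the rest of this section and in Thm. 4, $\mu$ has a finite second moment and gives positive mass to every open half-space. Any square-integrable data plus a small Gaussian perturbation qualifies.

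**Theorem 1 (The convex potential of a target)** *For every admissible noise there is a convex $V:\mathbb R^d\to\mathbb R$ in $L^1(\mu)$, unique up to a constant, that has an equilibrium satisfying*

$$\mu_V\preceq\mu,\qquad\int V\,d\mu_V=\int V\,d\mu. \tag{3}$$

Condition (3) says that $\mu$ is reached from $\mu_V$ by a martingale step along segments on which $V$ is affine. Hence $\mu_V=\mu$ if $V$ is strictly convex. By uniqueness, $\mu_V=\mu$ also holds whenever $\mu$ is the equilibrium law of any convex potential.

Write $V_H$ and $X^H$ for the potential and equilibrium when $N=B^H$. At $H=1/2$, normalize $V$ so that $\mu_V=e^{-2V}$. For any other log-concave density $e^{-2W}$, condition (3) gives

$$\int(W-V)\,d\mu\ge\int(W-V)\,d\mu_V\ge0 .$$

So $\mu_V$ is the log-concave projection of $\mu$. The other end of the family is optimal transport.

**Theorem 2 (Optimal transport as the long-memory limit)** *Let $T$ be the Brenier map from $\gamma$ to $\mu$. As $H\to1$,*

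$$\sup_{t\in[0,1]}\mathbb E\big|X^H_t-T(B^H_1)\big|^2\longrightarrow0. \tag{4}$$

*In particular, $\mu_{V_H}\to\mu$ in the Wasserstein distance $\mathcal W_2$. If $\mu$ has a density, then $\nabla V_H\to T^{-1}$ in $\mu$-probability. If $T$ is Lipschitz, the left side of (4) is $O\big((1-H)\log\frac1{1-H}\big)$.*

The rate is sharp up to the logarithm. The conditional variance of $B_1^H$ given $\mathcal F_0$ is of order $1-H$, which gives a lower bound of that order for Gaussian targets.

One might suspect that OT appears only because convexity was imposed. The next result shows that long memory selects convexity by itself.

**Theorem 3 (Convexity is forced)** *Assume $\operatorname{supp}\mu=\mathbb R^d$ and let $H_n\to1$. Let $V_n$ be $C^2$ potentials, not necessarily convex, with uniformly bounded and equicontinuous Hessians. Suppose that $V_n$ has an equilibrium for $B^{H_n}$ and that the equilibrium laws converge to $\mu$ in $\mathcal W_2$. Then $\nabla V_n$ converges locally uniformly to the optimal transport map from $\mu$ to $\gamma$.*

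## 5 GENERATIVE MODELING WITH CONVEX POTENTIALS

**Straight trajectories without crossings.** A logarithmic time change turns an equilibrium into a generative process on $[0,1]$. Put

$$S_s=e^{-Hs}B^H_{e^s},\qquad\tilde N_s=S_s-S_0+H\int_0^sS_u\,du .$$

We check in Sec. C that $\tilde N$ is admissible. Let $\tilde V_H$ and $\tilde X$ be given by Thm. 1 for this noise, with $\tilde X_s=\tilde X_0\circ\theta_s$ for all $s\in\mathbb R$. Then $R_t=t^H\tilde X_{\log t}$ is adapted to $B^H$, tends to $0$ in $L^2$ as $t\to0$, and solves

$$dR_t\in\Big(\frac Ht R_t-t^{H-1}\partial\tilde V_H(t^{-H}R_t)\Big)dt+dB^H_t .$$

As in GFI, we use the terminal value of the noise as an anchor. The interpolant $I_t=R_t+B^H_1-B^H_t$ runs from $I_0=B_1^H\sim\gamma$ to the sample $I_1=R_1$.

**Theorem 4 (Convergence to displacement interpolation)** *As $H\to1$,*

$$\sup_{t\in[0,1]}\mathbb E\big|I_t-(1-t)B^H_1-t\,T(B^H_1)\big|^2\longrightarrow0 .$$

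The limiting lines do not cross before time one, because $T$ is monotone.

**Exact generation of bounded data.** Reading out the force instead of the position makes the representation exact at every $H$. This covers empirical measures and data on manifolds.

**Theorem 5 (Fractional moment measures)** *Let $H\in(0,1)$. Let $\mu$ be centered, compactly supported and not contained in a hyperplane. There is a convex $V:\mathbb R^d\to\mathbb R$ whose equilibrium law for $B^H$ has a density and satisfies $(\nabla V)_\#\mu_V=\mu$. It is unique up to translations and additive constants.*

At $H=1/2$ this is the compactly supported case of Cordero-Erausquin & Klartag (2015).

**Training without a likelihood.** Prop. 1 justifies the contrastive rule of Ackley et al. (1985) at every $H$. Let $V_\vartheta=\vartheta\cdot\phi$, with $\vartheta$ in a compact convex set of diameter $D$. Assume that each $V_\vartheta$ is $\alpha$-strongly convex with Lipschitz gradient, and that $\mu$ is the equilibrium law at some $\vartheta^\star$ in the set.

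At step $k$, draw $M_k\sim\mu$ and draw $X_k$ from the current equilibrium law $\mu_k$. Take a projected step of size $s$ along $-g_k$, where $g_k=\phi(M_k)-\phi(X_k)$. If $\|g_k\|\le K$, then (2) gives

$$\mathbb E|\vartheta_{k+1}-\vartheta^\star|^2\le\mathbb E|\vartheta_k-\vartheta^\star|^2-2s\alpha\,\mathbb E\mathcal W_2^2(\mu_k,\mu)+s^2K^2 .$$

With $s=D/(K\sqrt n)$, the average of $\mathbb E\mathcal W_2^2(\mu_k,\mu)$ over $n$ steps is therefore at most $DK/(\alpha\sqrt n)$.

## 6 CONCLUSION

The log-concave likelihood fit and the Brenier map are the two ends of one family of convex potentials, indexed by the memory of the noise. Monotonicity gives this family uniqueness, identifiability and a training rule, although its equilibrium densities are not explicit.

**Limitations and future work.** At fixed $H$, the equilibrium in Thm. 1 need not equal the target, as is already the case at $H=1/2$. We do not know whether it is exact for all log-concave targets when $H>1/2$. Removing the half-space condition would require reflecting boundaries. Our constants depend on $\mu$ and $d$, the training bound assumes equilibrium samples, and we report no experiments.

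# APPENDIX

Throughout, we translate $\mu$ to have mean zero. Constants $C$ may change from line to line.

## A EQUILIBRIA AND MONOTONICITY

A *test process* is a continuous process $Y_t=Y_0\circ\theta_t$ satisfying $Y_t=Y_0+N_t-\int_0^t\eta_s\,ds$, where $\eta_t=\eta_0\circ\theta_t$ and $Y_0,\eta_0\in L^2(\mathcal F_0)$. We call $\eta$ its force.

**Lemma 1 (Small test processes)** *For dyadic $\tau\le1$ there is a centered test process $G$ with $|G_t|\le C\tau^{a/2}$ and force $(N_t-N_{t-\tau})/\tau+E_t$, where $\|E_0\|\le C\tau$. The constant depends only on $a$, $C_0$ and $d$.*

*Proof.* Put $N^j_t=2^j\int_{t-2^{-j}}^tN_s\,ds$ and $D^j=N^{j+1}-N^j$. Each $D^j$ is a stationary Gaussian $C^1$ process, with $\|D^j_0\|\le C2^{-ja}$ and $\|\dot D^j_0\|\le C2^j$. Let $\pi_j$ be the projection onto the ball of radius $2^{-ja/2}$ about the origin. For $\tau=2^{-k}$, set $G=\sum_{j\ge k}\pi_jD^j$. It satisfies the stated bound and is centered by symmetry. Moreover,

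$$N-G=N^k+\sum_{j\ge k}(D^j-\pi_jD^j).$$

The derivative of $N^k$ is $(N_t-N_{t-\tau})/\tau$. The derivative of the $j$th summand is bounded by $|\dot D^j|\mathbf 1\{|D^j|>2^{-ja/2}\}$, whose $L^2$ norm is at most $C2^j\exp(-2^{ja}/C)$. These norms sum to at most $C\tau$. □

**Lemma 2 (Comparison)** *Let $X$ be an equilibrium of $V$, and let $Y$ be a test process with force $\eta$ and $V(Y_0)\in L^1$. Then*

$$\mathbb EV(X_0)\le\mathbb EV(Y_0)+\mathbb E[\eta_0\cdot(X_0-Y_0)].$$

*In particular, $V\in L^1(\mu_V)$.*

*Proof.* By convexity,

$$\tfrac12\tfrac d{dt}|X-Y|^2=(\eta-\xi)\cdot(X-Y)\le V(Y)-V(X)+\eta\cdot(X-Y).$$

Integrate over $[0,1]$ and take expectations. The left side contributes zero by stationarity. For the last claim take $Y=G$, and note that $V$ has an affine minorant. □

**Lemma 3 (Supports)** *For equilibria $X,Y$ of $V,W$, the support of $(X_0,Y_0)$ is invariant under $(x,y)\mapsto(x+h,y+h)$ for all $h\in\mathbb R^d$. Moreover, $V$ is not affine on any line.*

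*Proof.* Fix $(x,y)$ in the support, $h\in\mathbb R^d$ and $r\in(0,1)$. Let $K\ge1$ bound both subdifferentials on the ball of radius $|x|+|y|+|h|+3$, and take $t<r/K$. By property 3 and (A2), the event

$$|X_0-x|<r,\qquad|Y_0-y|<r,\qquad\sup_{s\le t}|N_s-sh/t|<r$$

has positive probability. On it, both paths stay in the ball, and $X_t,Y_t$ lie within $3r$ of $x+h,y+h$. Stationarity gives the first claim.

Suppose $V$ has constant slope $b$ on a line with direction $e$. The subgradient inequality along this line forces $\xi\cdot e=b$ for every subgradient at every point. Then $e\cdot N_t=e\cdot(X_t-X_0)+bt$ has bounded variance, contradicting (A1). □

**Lemma 4 (Stability)** *Let convex potentials $V_n$ converge locally uniformly to $V$, and let them have equilibria $X^n$ with $\sup_n\|X_0^n\|<\infty$. Then $(X^n,N)$ converges in law along a subsequence, and the limit is an equilibrium of $V$.*

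*Proof.* Monotonicity of $\partial V_n$ gives $\frac d{dt}|X^n_t-N_t|\le\sup|\partial V_n(N_t)|$. The subdifferentials are locally bounded, uniformly in $n$. So on compact time intervals, the sup norms of the paths and of the forces are tight. Hence $(X^n,N)$ is tight.

Take an almost surely convergent representation of a subsequence. The forces converge weakly on compact time intervals. Thus the inequalities $\int_s^t\xi^n\cdot(y-X^n)\le\int_s^t(V_n(y)-V_n(X^n))$, for $y\in\mathbb R^d$, pass to the limit and give property 1. Property 2 is immediate. Property 3 says that

$$\mathbb E[f(X_0)g(N)]=\mathbb E\big[f(X_0)\,\mathbb E[g(N)\mid\mathcal F_0]\big]$$

for bounded continuous $f,g$. It passes to the limit because the law of $N$ is fixed, so the conditional expectation can be approximated in $L^1$ by continuous functions of $N$. □

**Proof of Prop. 1.** Let $\xi,\eta$ be the forces, and define the nonnegative quantities

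$$D_V=V(Y)-V(X)-\xi\cdot(Y-X),\qquad D_W=W(X)-W(Y)-\eta\cdot(X-Y).$$

Then

$$\tfrac12\tfrac d{dt}|X-Y|^2+D_V+D_W=(W-V)(X)-(W-V)(Y).$$

By stationarity, the left side of (2) equals $\mathbb E\int_0^1(D_V+D_W)\,dt$. This proves (2) and the strongly convex bound.

In case of equality, $V$ is affine on the segment $[X_t,Y_t]$ for a.e. $t$. This is a closed condition, so it holds for every $(x,y)$ in the support of $(X_0,Y_0)$. By Lemma 3 it holds for all translates of $[x,y]$. If $x\ne y$, then $V$ is affine on a line, which Lemma 3 excludes.

Thus $X=Y$ and $\xi=\eta$. The closed set $\{x:\partial V(x)\cap\partial W(x)\neq\emptyset\}$ contains the support of $X_0$, which is $\mathbb R^d$. Hence $\nabla V=\nabla W$ almost everywhere. □

## B CONSTRUCTION OF THE POTENTIAL

### B.1 The convex order ball

In this subsection $\mu$ is any centered measure with a second moment. Let

$$\mathcal C=\{P\in L^2(\mathcal F_0):\operatorname{law}(P)\preceq\mu\}.$$

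This set is closed, convex and bounded. Let $\Pi$ be the $L^2$ projection onto it.

Put $c_r=\inf_{|u|=1}\mu\{y:u\cdot y>r\}$. A convex function is at least $f(x)$ on some closed half-space through $x$. So for lower semicontinuous convex $f\ge0$,

$$c_r\sup_{|x|\le r}f(x)\le\int f\,d\mu. \tag{5}$$

Suppose $c_r>0$ and put $c=rc_r$. Then

$$\text{every centered }G\in L^2(\mathcal F_0)\text{ with }|G|\le c\text{ lies in }\mathcal C. \tag{6}$$

Indeed, after subtracting a tangent it suffices to consider $f\ge0$ with $f(0)=0$. For such $f$, we have $f(G)\le c_rf(G/c_r)\le\int f\,d\mu$.

**Lemma 5 (Normal vectors are subgradients)** *Let $\xi\in L^2(\mathcal F_0)$ be centered, and let $P$ maximize $\mathbb E[\xi\cdot P]$ over $\mathcal C$, with maximum $m$. There are a lower semicontinuous convex $\psi$, infinite off the closed convex hull of $\operatorname{supp}\mu$, and $M\sim\mu$ on an extended space, such that*

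$$\mathbb E[M\mid N]=P,\qquad\xi\in\partial\psi(P)\cap\partial\psi(M),\qquad\inf\psi=0,\qquad\int\psi\,d\mu\le m .$$

*Proof.* Take an optimal coupling $(M',\xi)$ with $M'\sim\mu$, and a dual potential $\psi$. Since $\mathbb E[M'\mid\xi]\in\mathcal C$,

$$m\ge\int\psi\,d\mu+\mathbb E\psi^*(\xi)\ge\mathbb E[\psi(P)+\psi^*(\xi)]\ge m .$$

Thus $\xi\in\partial\psi(P)$ and $\mathbb E\psi(P)=\int\psi\,d\mu$. Both facts persist when $\psi$ is made infinite off the hull, because the hull contains $P$.

By Strassen (1965), laws in convex order admit a martingale coupling. This gives $M\sim\mu$ with $\mathbb E[M\mid N]=P$. The nonnegative variable $\psi(M)-\psi(P)-\xi\cdot(M-P)$ has mean zero, so $\xi\in\partial\psi(M)$. Finally, for every $y$,

$$\psi(y)\ge\mathbb E[\psi(P)+\xi\cdot(y-P)]=\int\psi\,d\mu-m .$$

Subtracting $\inf\psi$ completes the proof. □

We also use the Moreau envelope $e_\lambda f(x)=\min_p\{f(p)+|x-p|^2/(2\lambda)\}$. It satisfies $\nabla e_\lambda f(p+\lambda\xi)=\xi$ whenever $\xi\in\partial f(p)$.

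### B.2 Proof of Theorem 1

*Uniqueness.* If $V$ and $W$ both satisfy (3), the left side of (2) equals

$$\int W\,d(\mu_V-\mu)+\int V\,d(\mu_W-\mu)\le0 .$$

Prop. 1 then shows that $V-W$ is constant.

*A regularized problem.* By compactness of the sphere, $c_r>0$ for every $r$. Fix $\lambda\in(0,1]$, and put $b=\lambda+1/\lambda$ and $O=\int_{-\infty}^0e^{bs}\,dN_s$. The map

$$X\longmapsto O+\frac1\lambda\int_0^\infty e^{-bs}\,(\Pi X)\circ\theta_{-s}\,ds \tag{7}$$

is a contraction of $L^2(\mathcal F_0)$ with constant $1/(1+\lambda^2)$. Let $X$ be its fixed point, and put $P=\Pi X$ and $\xi=(X-P)/\lambda$. All three variables are centered. Their shifts satisfy

$$dX_t=-(\xi_t+\lambda X_t)\,dt+dN_t .$$

Since $P$ is the projection of $X$, it maximizes $\mathbb E[\xi\cdot P]$ over $\mathcal C$. Lemma 5 provides $m$, $M$ and a potential, which we call $V^\lambda$. By (5), $V^\lambda$ is finite everywhere. The process $X$ is an equilibrium of $e_\lambda V^\lambda+\frac\lambda2|\cdot|^2$.

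*A uniform bound.* By Lemma 1 and (6), fix a test process $G$ with $2G_0\in\mathcal C$, and let $\eta$ be its force. Stationarity of $|X_t-G_t|^2$ gives

$$\mathbb E[(\xi+\lambda X-\eta_0)\cdot(X-G_0)]=0 .$$

We have $\mathbb E[\xi\cdot X]=m+\lambda\|\xi\|^2$ and $\mathbb E[\xi\cdot G_0]\le m/2$. Also $\|X\|\le C+\lambda\|\xi\|$. Therefore

$$m/2+\lambda\|\xi\|^2\le C(1+\lambda\|\xi\|).$$

Since $m\ge0$, it follows that

$$m+\lambda\|\xi\|^2\le C, \tag{8}$$

where $C$ depends only on $\mu$, $d$, $a$ and $C_0$.

*The limit.* By (5) and (8), the functions $V^\lambda$ are locally uniformly bounded. Along a sequence $\lambda\to0$ they converge locally uniformly to a convex $V$, and so do $e_\lambda V^\lambda+\frac\lambda2|\cdot|^2$. Fatou's lemma gives

$$V\ge0,\qquad\int V\,d\mu\le C. \tag{9}$$

By (8), $\|X-P\|\to0$. The variables $\xi\in\partial V^\lambda(P)$ are tight. By Lemma 4, a further subsequence converges jointly in law to an equilibrium $X$ of $V$ and a pair $(\xi,M)$ with

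$$M\sim\mu,\qquad\mathbb E[M\mid X_0,\xi]=X_0,\qquad\xi\in\partial V(X_0)\cap\partial V(M).$$

The conditional mean passes to the limit by uniform integrability, and it gives $\mu_V\preceq\mu$. The common subgradient gives $V(M)=V(X_0)+\xi\cdot(M-X_0)$. Conditioning on $(X_0,\xi)$ yields the equality in (3). □

## C THE LIMIT $H\to1$

Let $\psi$ be the dual potential between $\mu$ and $\gamma$, and let $\mathfrak m=\int z\cdot T(z)\,d\gamma\ge0$.

**Lemma 6 (Near-optimal couplings)** *Let $Z^n\sim\gamma$ and $\operatorname{law}(X^n)\preceq\mu$. If $\Delta_n=\mathfrak m-\mathbb E[Z^n\cdot X^n]\to0$, then $\|X^n-T(Z^n)\|\to0$. If $T$ is $\Lambda$-Lipschitz, then $\|X^n-T(Z^n)\|^2\le2\Lambda\Delta_n$.*

*Proof.* Put $g(z,x)=\psi^*(z)+\psi(x)-z\cdot x\ge0$. The convex order gives $\mathbb Eg(Z^n,X^n)\le\Delta_n$. For a.e. $z$, the function $g(z,\cdot)$ is convex and lower semicontinuous, and vanishes only at $T(z)$. So it is bounded away from zero outside any ball around $T(z)$. This gives convergence in probability. The convex order makes $|X^n|^2$ uniformly integrable, which gives convergence in $L^2$. In the Lipschitz case, $g(z,x)\ge|x-T(z)|^2/(2\Lambda)$. □

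**Lemma 7 (Transport gap)** *Let $N$ be admissible with $a=1/2$, and let $X$ be given by Thm. 1. For small dyadic $\tau$, write $N_t-N_{t-\tau}=\sigma Z_t$ with $Z_t\sim\gamma$. For $L\ge1$, let $\rho$ be the smallest coordinate correlation between $Z_0$ and $Z_{-s}$ over $s\in[0,L]$. Then*

$$\mathfrak m-\mathbb E[Z_0\cdot X_0]\le C\Big(1-\rho+\tau^{1/4}+\frac\tau\sigma\Big(\tau+\frac1L\Big)\Big), \tag{10}$$

*where $C$ and the allowed range of $\tau$ depend only on $\mu$, $d$ and $C_0$.*

*Proof.* Let $A_t=\frac1L\int_{t-L}^tT(Z_s)\,ds$. Then $A_0\in\mathcal C$ and $\|\dot A_0\|\le C/L$. Gaussian regression gives $\mathbb E[Z_0\cdot A_0]\ge\rho\,\mathfrak m$.

Take $G$ from Lemma 1. By (6), there is $\delta=C\tau^{1/4}\le1$ with $G_0/\delta\in\mathcal C$. The test process $Y=(1-\delta)A+G$ then has $Y_0\in\mathcal C$ and force

$$\eta=\frac\sigma\tau Z+E-(1-\delta)\dot A .$$

By (3), $\mathbb EV(Y_0)\le\int V\,d\mu=\mathbb EV(X_0)$. So Lemma 2 gives $\mathbb E[\eta_0\cdot(X_0-Y_0)]\ge0$, and hence

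$$\frac\sigma\tau\,\mathbb E[Z_0\cdot(Y_0-X_0)]\le C(\tau+1/L).$$

Combine this with $\mathbb E[Z_0\cdot Y_0]\ge(1-\delta)\rho\,\mathfrak m-C\tau^{1/4}$. □

**Proof of Thm. 2.** Put $\varepsilon=1-H$. For $H\ge1/2$, the bound in (A1) holds with $a=1/2$ and $C_0=\sqrt d$. The covariance density of fBM increments is $H(2H-1)|u-v|^{-2\varepsilon}$. So increments over intervals $J,J'$ inside an interval of length $\ell$ have correlation at least

$$H(2H-1)\big(|J||J'|/\ell^2\big)^{\varepsilon}. \tag{11}$$

Choose $\tau\asymp\varepsilon^4$ and $L=1/\varepsilon$. Then $\sigma=\tau^H\ge\tau$. By (10), (11) and stationarity, for $t\in[0,1]$,

$$\mathfrak m-\mathbb E[Z_t\cdot X^H_t]\le C\varepsilon\log(1/\varepsilon),\qquad\|Z_t-B^H_1\|^2\le C\varepsilon\log(1/\varepsilon).$$

Lemma 6 applied to $(B_1^H,X_t^H)$ proves (4). Applied to $(Z_t,X_t^H)$, together with the second bound, it gives the rate for Lipschitz $T$.

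The bound (9) is uniform in $H\ge1/2$. So every sequence $H\to1$ has a subsequence along which $V_H\to V$ locally uniformly. As in Lemma 4, the paths on $[0,1]$ and the sup norms of their forces are tight. By (4), $(X^H,B_1^H)$ converges in law to the constant path $T(Z)$ and $Z\sim\gamma$. Jointly,

$$\int_0^1\xi_t\,dt=B_1^H-X^H_1+X^H_0\longrightarrow Z .$$

Passing to the limit in $V_H(y)\ge\int_0^1[V_H(X^H_t)+\xi_t\cdot(y-X^H_t)]\,dt$ gives $Z\in\partial V(T(Z))$. If $\mu$ has a density, this means $\nabla V=T^{-1}$ $\mu$-a.e. Gradients of converging convex functions converge almost everywhere, which completes the proof. □

**Proof of Thm. 4.** The process $S$ is stationary with positive covariances, and $\|S_s-S_0\|\le C|s|^H$ for $|s|\le1$. This gives (A1) for $\tilde N$, with $a=1/2$ and a uniform $C_0$ when $H\ge1/2$. Given $B^H$ up to time one, $\tilde N|_{[0,1]}$ is an affine homeomorphic image of the increments of $B^H$ on $[1,e]$. This gives (A2).

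As $H\to1$, we have $\tilde N_s-sB_1^H\to0$ in $L^2$, locally uniformly in $s$. For fixed $\tau$ and $L$, it follows that $\rho\to1$, $\sigma\to\tau$ and $\|Z_s-B_1^H\|\to0$. Apply (10), and then let $\tau\to0$ and $L\to\infty$. Lemma 6 yields $\|\tilde X_s-T(B_1^H)\|\to0$, locally uniformly in $s$.

Since $\|R_t\|\le Ct^H$, we obtain $\sup_t\|R_t-tT(B_1^H)\|\to0$. Finally, $\sup_t\|B_t^H-tB_1^H\|\to0$. □

## D CONVEXITY IS FORCED

We prove Thm. 3, writing $\varepsilon=1-H_n$ and dropping $n$ from $X$ and $B$. Stationarity gives $\mathbb E\nabla V_n(X_0)=0$, so $\nabla V_n(0)$ is bounded. Along a subsequence, $V_n-V_n(0)\to V$ locally in $C^2$.

*The particle moves slowly.* Put $\kappa^2=\varepsilon\log(1/\varepsilon)$ and

$$U_t=\frac{B_t-B_{t-\varepsilon}}\varepsilon,\qquad\bar U_t=\varepsilon\int_{t-1/\varepsilon}^tU_s\,ds,\qquad Y_t=X_t-B_t+\frac1\varepsilon\int_{t-\varepsilon}^tB_s\,ds .$$

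Then $\dot Y=U-\nabla V_n(X)$ and $\|Y-X\|\le C\kappa$. The derivative of $\bar U$ has norm at most $C\varepsilon$, and (11) gives $\|\bar U-U\|\le C\kappa$. The stationary process $V_n(Y)-\bar U\cdot Y$ has a derivative of mean zero, so

$$\big|\mathbb E[(\nabla V_n(Y)-\bar U)\cdot\dot Y]\big|\le C\varepsilon .$$

The first factor is within $C\kappa$ of $-\dot Y$ in $L^2$. Hence $\|\dot Y\|\le C\kappa$. Since the law of $U_0$ tends to $\gamma$, this shows $(\nabla V)_\#\mu=\gamma$. Together with the modulus of continuity of fBM, it also shows that for $L=\varepsilon^{-1/4}$,

$$\sup_{t\le L}|X_t-X_0|\to0\quad\text{in probability}. \tag{12}$$

*It cannot stay where the curvature is negative.* Suppose $A=\nabla^2V(x_*)$ has a negative eigenvalue, with unit eigenvector $e$. Let $P$ project onto the negative eigenspaces, and let $\lambda$ be the smallest modulus of a negative eigenvalue. Choose a ball $\mathcal B$ about $x_*$ on which $|\nabla^2V_n-A|\le\beta$ for large $n$, where $\beta\le\lambda/4$ is small. By (12) and full support, the probability that $X$ stays in $\mathcal B$ on $[0,L]$ is bounded below.

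Fix a smooth nondecreasing $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fractional noise has spectral density $\Gamma(2H+1)\sin(\pi H)|\omega|^{1-2H}/(2\pi)$. So the Cameron–Martin norm $q$ of $h$ is at most $C\varepsilon^{-1/2}$. Write $B=B^\perp+\zeta he/q$, with $\zeta$ standard normal and independent of $B^\perp$. The past of $B$ is a function of $B^\perp$. By property 3, $\zeta$ is independent of $(X_0,B^\perp)$.

Fix $(X_0,B^\perp)$, and suppose that two values $\zeta>\zeta'$ both keep the solution in $\mathcal B$ on $[0,L]$. With $\delta=(\zeta-\zeta')/q$, the difference $D$ of the two solutions satisfies

$$\dot D=-A_tD+\delta h'e,\qquad D_0=0,\qquad|A_t-A|\le\beta .$$

Thus $D_1=\delta(c_0e+O(\beta))$ with $c_0\ge1$. Put $Q=|PD|^2-|(I-P)D|^2$. If $\beta$ is small, depending only on $A$ and $h$, then $Q_1\ge\delta^2/2$. For $t\ge1$, as long as $Q\ge0$,

$$\dot Q\ge2\lambda|PD|^2-2\beta|D|^2\ge\lambda Q .$$

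Since $Q_L\le(\operatorname{diam}\mathcal B)^2$, we get $\zeta-\zeta'\le C\varepsilon^{-1/2}e^{-\lambda L/2}\to0$. So the probability of staying in $\mathcal B$ tends to zero, a contradiction.

Therefore $V$ is convex, and $\nabla V$ is the optimal map from $\mu$ to $\gamma$. This map is continuous and $\mu$-a.e. unique, so the limit does not depend on the subsequence. □

## E FRACTIONAL MOMENT MEASURES

We prove Thm. 5. Here $N=B^H$, the support of $\mu$ lies in the ball of radius $K$ about the origin, and $c_r>0$ for some small $r$. Put $c=rc_r\le r$.

*Bounded forces give densities.* We follow the method of Debussche & Romito (2014). Let an equilibrium have bounded force and law $\nu$. Then $X_s$ is the sum of a function of the past, an independent Gaussian of variance $c_Hs^{2H}$, and an error of size $O(s)$. With $\gamma_\delta=\mathcal N(0,\delta^2I)$, this gives

$$\|\nu*(\gamma_\delta-\gamma_{\delta/2})\|_{L^1}\le C\big(s/\delta+\delta/s^H\big).$$

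For $s=\delta^{2/(1+H)}$ the bound is $C\delta^{(1-H)/(1+H)}$, which is summable over dyadic $\delta$. Thus $\nu*\gamma_\delta$ converges in $L^1$ along dyadic $\delta$, and $\nu$ has a density.

*A regularized problem.* In (7), replace $\Pi X$ by $X-\lambda\Pi(X/\lambda)$, which is also 1-Lipschitz in $X$. At the fixed point, put $F=\Pi(X/\lambda)$ and $Q=X-\lambda F$. These variables are centered, $|F|\le K$, and

$$dX_t=-(F_t+\lambda X_t)\,dt+dN_t .$$

Moreover, $F$ maximizes $\mathbb E[Q\cdot F]$ over $\mathcal C$. Apply Lemma 5 to the pair $(Q,F)$, and let $V^\lambda=\psi^*$. This potential is $K$-Lipschitz and vanishes at $0$. Both $F$ and $M\sim\mu$ lie in $\partial V^\lambda(Q)$. Hence $X$ is an equilibrium of $e_\lambda V^\lambda+\frac\lambda2|\cdot|^2$.

*Uniform bounds.* Let $G$ be the stationary solution of $dG=-(\eta+\lambda G)\,dt+dN$, where $\eta=\beta\tanh G$ coordinatewise and $\beta=c/(2\sqrt d)$. It exists because the drift is Lipschitz and strongly dissipative. By symmetry and (6), $2\eta_0\in\mathcal C$. Going back to the last time a coordinate lay in $[-1,1]$ gives

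$$|G^i_0|\le1+\sup_{s\ge0}\big(|N^i_{-s}|-\beta s\tanh1\big).$$

The right side is in $L^2$ because $H<1$, and it does not depend on $\lambda$. We have

$$\tfrac12\tfrac d{dt}|X-G|^2\le-(F-\eta)\cdot(X-G). \tag{13}$$

Take expectations and use $\mathbb E[(F-\eta_0)\cdot Q]\ge m/2$. This gives $m\le C$. By (5), $\psi\le C$ on the ball of radius $r$, so $V^\lambda(x)\ge r|x|-C$. Consequently,

$$F\cdot X\ge F\cdot Q\ge V^\lambda(Q)\ge r|X|-C .$$

Since $|\eta|\le r/2$, the right side of (13) is at most $-\frac r2|X-G|+C(1+|G|)$. Multiply by $|X-G|$, which is bounded for fixed $\lambda$, and take expectations. Stationarity yields $\|X_0-G_0\|\le C$, uniformly in $\lambda$.

*The limit.* Along a subsequence, $V^\lambda$ converges locally uniformly to a $K$-Lipschitz convex $V$. Lemma 4 gives an equilibrium $X$ of $V$, jointly with $M\sim\mu$ such that $M\in\partial V(X_0)$. Since $X_0$ has a density, $V$ is almost surely differentiable at $X_0$. Thus $\nabla V(X_0)=M\sim\mu$.

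*Uniqueness.* Let $V,W$ be two solutions, with equilibria $X,Y$ and forces $\xi,\eta\sim\mu$, all evaluated at time zero. By Lemma 2, $V^*(\xi)=X\cdot\xi-V(X)$ is integrable. So $V^*\in L^1(\mu)$, and likewise $W^*\in L^1(\mu)$. Stationarity and the equality of the force laws give

$$0=\mathbb E[(\xi-\eta)\cdot(X-Y)]=\mathbb E[V(X)+V^*(\eta)-X\cdot\eta]+\mathbb E[W(Y)+W^*(\xi)-Y\cdot\xi].$$

Both integrands are nonnegative, so $\eta\in\partial V(X)\cap\partial W(Y)$. Fix $(x,y)$ in the support of $(X,Y)$. By Lemma 3, $\partial V(x+h)$ meets $\partial W(y+h)$ for every $h$. Therefore $V(x+\cdot)-W(y+\cdot)$ is constant. □
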